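# Hot Sinkhorn Algorithms for Partial Optimal Transport: Tight Bounds on Temperature and Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn iterations for Partial Optimal Transport (POT) see the cost matrix only through linear measurements of the Gibbs kernel $e^{-C/\gamma}$. To reach accuracy $\varepsilon$, standard analyses take a temperature $\gamma$ of order $\varepsilon/\log n$ and require approximate kernels to be accurate to about $\log n/\varepsilon$ bits. A recent proposal raises the temperature to $\gamma\approx\varepsilon^{1/p}$. We determine what it takes to work at such temperatures with $n^{1+o(1)}$ measurements. For uniform marginals, one temperature suffices up to the sharp threshold $2\varepsilon/\log n$. Above it, $\Theta(\min\{\gamma\log^2 n/\varepsilon,\ \log n/\sqrt\varepsilon\})$ temperatures are necessary and sufficient. Combining temperatures also lowers the precision to $O(\log n/\sqrt\varepsilon)$ bits. We prove that this is optimal, and that every single-temperature method needs $\Omega(\log n/\varepsilon)$ bits.

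## 1. Introduction

POT moves a prescribed amount of mass between two measures at least cost, and it is commonly solved by Sinkhorn scaling [1–4]. Scaling needs only products with $K_\gamma=e^{-C/\gamma}$, so it can use convolutions or low-rank approximations in place of the full matrix [7, 8]. Such routines have additive error and work best when the temperature $\gamma$ is high. Accuracy pulls the other way: the known guarantees take $\gamma=\Theta(\varepsilon/\log n)$ for uniform marginals [2, 5, 6], and the low-rank method of [7] then works with $O(\log n/\varepsilon)$ bits.

Truong et al. [1] propose a Tuned Sinkhorn method at the much higher temperature $\gamma=(2\varepsilon/49H_{\min})^{1/p}$, where $H_{\min}$ is the smaller marginal entropy. For $p>1$, the entropic bias prevents that iteration from reaching accuracy $\varepsilon$ in general (Section 4). A different algorithm might still succeed with the same kernel. This leads to two questions:

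1. Can any algorithm reach accuracy $\varepsilon$ from few measurements of hot kernels, and how many temperatures does it need?
2. How precise must the measurements be?

Our contributions are as follows.

1. We give Hot Sinkhorn, which uses only temperatures at least $\gamma$, and $O(k_*)$ of them, where
$$k_*(\gamma,\varepsilon)=\min\Big\{\frac{\gamma\log^2 n}{\varepsilon},\ \frac{\log n}{\sqrt\varepsilon}\Big\}.$$
For a suitable $\gamma$, it needs only $O(\log n/\sqrt\varepsilon)$ bits.
2. With one temperature and uniform marginals, we show that about $n^2e^{-2\varepsilon/\gamma}$ measurements suffice.
3. We prove matching lower bounds on the number of temperatures, the number of bits and the exponent $2\varepsilon/\gamma$. They hold for all adaptive randomized algorithms.

| Method | Temperatures | Lowest temperature | Bits |
|---|---|---|---|
| Sinkhorn with an approximate kernel [7] | $1$ | $\Theta(\varepsilon/\log n)$ | $O(\log n/\varepsilon)$ |
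| **Sketched Hot Sinkhorn (this paper)** | $1$ | $2\varepsilon/\log n$, optimal | $O(\log n/\varepsilon)$, optimal for one temperature |
| **Chebyshev Hot Sinkhorn (this paper)** | $O(\log n/\sqrt\varepsilon)$ | $\ge\sqrt\varepsilon/\log n$ | $O(\log n/\sqrt\varepsilon)$, optimal |

**Table 1.** Methods using $n\cdot\mathrm{poly}(\log n/\varepsilon)$ measurements, for uniform marginals.

## 2. Preliminaries

### 2.1 Problem formulation

**Notation.** Norms and exponentials of matrices are entrywise, $\log$ is natural, and $H(X)=-\langle X,\log X\rangle$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log n$. Throughout, $n\ge2$ and $1/n\le\varepsilon\le1$.

Let $C\in[0,1]^{n\times n}$, $r,c\in\mathbb R^n_+$ and $0<s\le\min\{\|r\|_1,\|c\|_1\}$. The problem is
$$\mathrm{POT}=\min_{X\in\mathcal U}\langle C,X\rangle,\qquad \mathcal U=\{X\ge0: X\mathbf 1\le r,\ X^\top\mathbf 1\le c,\ \|X\|_1=s\}.$$
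By linear programming duality, $\mathrm{POT}$ is the maximum over $\alpha,\alpha'\in\mathbb R^n_+$ of
$$D(\alpha,\alpha')=s\min_{i,j}(C_{ij}+\alpha_i+\alpha'_j)-\langle\alpha,r\rangle-\langle\alpha',c\rangle .$$

**Definition 1.** An *$\varepsilon$-plan* is an $X\in\mathcal U$ with $\langle C,X\rangle\le\mathrm{POT}+\varepsilon s$. An *$\varepsilon$-certificate* is a pair $\alpha,\alpha'\ge0$ with $D(\alpha,\alpha')\ge\mathrm{POT}-\varepsilon s$.

For $s\le1$, an $\varepsilon$-plan is an $\varepsilon$-approximation in the sense of [1].

**Definition 2.** A *measurement* at temperature $\gamma$ with $b$ bits takes any real matrix $A$ and returns $\langle A,K_\gamma\rangle$ with an arbitrary error of size at most $2^{-b}\|A\|_1$. A *kernel product* $K_\gamma x$ or $K_\gamma^\top x$ counts as $n$ measurements.

An algorithm knows $r,c,s$ and learns about $C$ only through measurements. It may be adaptive and randomized, and its own arithmetic is exact. It *uses $k$ temperatures* if they come from a set of size $k$ fixed in advance. Any approximation of $K_\gamma$ with entrywise error $2^{-b}$ supplies such measurements.

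## 3. Algorithm Development

Both of our methods run a damped Sinkhorn iteration at a cold temperature $1/R$, without measuring the cold kernel. Divide $r,c,s$ by $s$, so that $s=1$, and put
$$\mu=\min\{1,\|r\|_\infty\},\qquad R=\frac{\log(n^2\mu)+6}{\varepsilon},\qquad \zeta=\frac{10^{-4}}{R^2},\qquad B_{ij}=e^{u_i+v_j+w-RC_{ij}}.$$
Since $\mu\ge1/n$, we have $R\ge\log n+6$ and $R=\Theta(\log n/\varepsilon)$.

Call $(u,v,w)$ *admissible* if $u,v\in[-R,0]^n$, $w\in[-2R,3R]$ and $\|B\|_1\le1$. For an admissible state and a subset $S$ of one row or column, we need a nonnegative estimate satisfying
$$|\mathrm{SUM}(S)-B(S)|\le\zeta\,\big(B(S)+n^{-2}\big),\qquad B(S)=\sum_{(i,j)\in S}B_{ij}. \tag{1}$$
A *pass* evaluates SUM on all rows or on all columns. Progress is monitored by
$$G(a,a')=R\|(a-r)_+\|_1+\langle u,a-r\rangle+R\|(a'-c)_+\|_1+\langle v,a'-c\rangle .$$

**Algorithm 1: Hot Sinkhorn**

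1. Set $u=v=0$ and $w=-2\log n$.
2. While the estimated row sums add up to less than $1/4$, increase $w$ by $1$.
3. Normalize the estimated row and column sums to probability vectors $\hat r,\hat c$.
4. If $G(\hat r,\hat c)\le2$, go to line 7.
5. Let $d_i$ minimize $\hat r_ie^{d_i}-r_id_i$ on $[-1,1]\cap[-R-u_i,-u_i]$. This is the clipped Sinkhorn step $\log(r_i/\hat r_i)$. Define $d'$ likewise from $\hat c,c,v$.
6. Set $(u,v,w)\gets(u+d/2,\ v+d'/2,\ w-1)$ and go to line 2.
7. **Certificate.** Output $\alpha_i=(\log\max\{1,\hat r_i/\mu\}-u_i)/R$ and $\alpha'=-v/R$.
8. **Plan.** Sample $Q=\lceil3600nR^2\rceil$ entries. For each, draw a row from $\hat r$ and halve it repeatedly, choosing each half with probability proportional to SUM. Round their empirical distribution into $\mathcal U$ as in Section 7.1.

### 3.1 Several temperatures

The entries of $B$ are $N$th powers of the entries of a scaled hot kernel. They lie in $[0,1]$, and (1) tolerates an inverse-polynomial additive error. We can therefore replace $x^N$ by a polynomial of much lower degree, each monomial of which is a scaled hot kernel.

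**Theorem 1.** *Let $r,c,s$ be arbitrary and $\gamma\ge\varepsilon/\log n$. Algorithm 1 can be run with $k=O(k_*(\gamma,\varepsilon))$ temperatures, all at least $\gamma$, and*
$$b=O\big(\log n+1/\gamma+k\log(2+k\gamma)\big)$$
*bits. It finds an $\varepsilon$-certificate deterministically from $\tilde O(k/\varepsilon^2)$ kernel products. With $\tilde O(nk/\varepsilon^2)$ further measurements, it finds an $\varepsilon$-plan with probability at least $0.9$. For $\gamma=\sqrt\varepsilon/\log n$, it needs $b=O(\log n/\sqrt\varepsilon)$.*

### 3.2 One temperature

With only $K_\gamma$ available, a row sum of $B$ is the $a$th moment of a scaled row of $K_\gamma$, where $a=R\gamma$. A linear sketch of size about $n^{1-2/a}$ estimates this moment.

**Theorem 2.** *Let $r=c=\mathbf 1/n$, fix $s\in(0,1]$, and let $2\varepsilon/\log n\le\gamma\le\varepsilon$. Algorithm 1 can be run with the single temperature $\gamma$ and $O(\log n/\varepsilon)$ bits. With probability at least $2/3$, it finds an $\varepsilon$-certificate from $ne^{-2\varepsilon/\gamma}\,\mathrm{poly}(\log n/\varepsilon)$ kernel products, and an $\varepsilon$-plan from $n^2e^{-2\varepsilon/\gamma}\,\mathrm{poly}(\log n/\varepsilon)$ measurements.*

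### 3.3 Theoretical lemmas and lower bounds

Complete proofs are in Section 7. Both upper bounds rest on the following lemma.

**Lemma 1.** *If SUM satisfies (1), Algorithm 1 calls it only on admissible states and outputs an $\varepsilon$-certificate after $O(R^2\log R)$ passes. Line 8 makes $O(nR^2\log n)$ calls and outputs an $\varepsilon$-plan with probability at least $0.9$.*

**Theorem 3.** *Let $r=c=\mathbf 1/n$, and fix $s\in(0,1]$ and $\kappa\in(0,1)$. There is $c_0>0$ such that the following holds for large $n$, $n^{-c_0}\le\varepsilon\le1/8$ and $b\le n^{c_0}$. Suppose an algorithm makes at most $m$ measurements with $b$ bits and, for every $C$, returns an $\varepsilon$-plan with probability at least $2/3$.*

*(a) If $\gamma\ge\varepsilon/\log n$ and it uses at most $c_0k_*(\gamma,\varepsilon)$ temperatures, all at least $\gamma$, then $m\ge n^{2-\kappa}e^{-2\varepsilon/\gamma}$.*

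*(b) If $\varepsilon\le c_0$ and $b\le c_0\log n/\sqrt\varepsilon$, then $m\ge n^{2-\kappa}$, even with arbitrarily many adaptively chosen temperatures.*

*(c) If it uses one temperature and $b\le c_0\log n/\varepsilon$, then $m\ge n^{2-\kappa}$.*

*The same bounds hold for algorithms that return $\varepsilon$-certificates.*

*Proof sketch.* Plant a sparse set of entries of cost $1/2$ among entries of cost at least $1/2+\Delta$, with $\Delta$ slightly above $\varepsilon$. Suppose a planted kernel value can be written using $L$ differences of ordinary kernel values, simultaneously at all available temperatures. An information argument then shows that about $n^2/L^2$ measurements are needed (Lemma 2). An extrapolation inequality for exponential sums bounds $L$ (Lemma 3).

Call an algorithm *near-linear* if it makes $n^{1+o(1)}$ measurements with $n^{o(1)}$ bits.

**Corollary.** *For uniform marginals, fixed $s$, and $\varepsilon=n^{-o(1)}$ below a small constant, near-linear algorithms have the following requirements.*

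1. *For fixed $a$, one temperature $\gamma\ge a\varepsilon/\log n$ can suffice if and only if $a\le2$.*
2. *For fixed $a>2$ and any $\gamma\ge a\varepsilon/\log n$, the least sufficient number of temperatures in $[\gamma,\infty)$ is $\Theta(k_*(\gamma,\varepsilon))$, provided $\gamma\le n$.*
3. *The least sufficient precision is $\Theta(\log n/\sqrt\varepsilon)$ bits in general, and $\Theta(\log n/\varepsilon)$ bits with one temperature.*

*Proof.* The upper bounds are Theorems 1 and 2. For the lower bounds, apply Theorem 3(a) with $\kappa<1-2/a$, and parts (b) and (c) with $\kappa=1/2$. ∎

## 4. Example: the tuned temperature

Take $n\ge4$, uniform marginals, $s=1/2$, and the tuned value $\gamma=(2\varepsilon/(49\log n))^{1/p}$ with fixed $p>1$.

**Plain scaling.** Let $C_{ii}=0$ and $C_{ij}=\gamma$ for $i\ne j$, so that $\mathrm{POT}=0$. By symmetry, the $n\times n$ block of each Tuned Sinkhorn iterate is a multiple of $K_\gamma$. Rounding rescales this block and adds a nonnegative constant matrix. The output has mass at least $s$, of which a fraction at most $e/(e+n-1)<1/2$ is diagonal. Its cost therefore exceeds $\gamma/4$, which is much larger than $\varepsilon$ when $\varepsilon^{p-1}\log n$ is small.

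Hence Theorem 2 of [1] does not hold as stated for $p>1$. In [6], on which its proof relies, the bias bound is $\gamma H_{\min}$ and the exponent $p$ belongs to the stopping tolerance.

**Hot Sinkhorn.** The tuned temperature can nevertheless be used. By the Corollary, the number of kernels needed at or above it is
$$k=\tilde\Theta\big(\varepsilon^{-\min\{1-1/p,\ 1/2\}}\big),$$
so the exponent stops growing at $p=2$. With dense kernels, Theorem 1 costs $\tilde O(n^2k/\varepsilon^2)\le\tilde O(n^2\varepsilon^{-5/2})$ operations. This is below the $n^2\varepsilon^{-3-1/p}$ sought in [1].

## 5. Conclusion

A single Gibbs kernel supports near-linear approximation of POT up to temperature $2\varepsilon/\log n$. Several kernels remove this limit and reduce the required precision from $\log n/\varepsilon$ to the optimal $\log n/\sqrt\varepsilon$ bits.

Our lower bounds concern worst-case costs and measurements with additive error. They do not cover methods that read $C$ directly or that estimate only the optimal value. We have not optimized the powers of $1/\varepsilon$ in the number of products, and we report no experiments.

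## References

[1] N. T. Truong, Q. P. Pham, Q. Nguyen, D. Luong, M. Tran. Accelerated Sinkhorn algorithms for partial optimal transport. arXiv:2601.17196, 2026.

[2] A. D. Nguyen et al. On partial optimal transport: revising the infeasibility of Sinkhorn and efficient gradient methods. *AAAI*, 2024.

[3] L. Chapel, M. Z. Alaya, G. Gasso. Partial optimal transport with applications on positive-unlabeled learning. *NeurIPS*, 2020.

[4] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[5] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

[6] M. Kemertas, A. D. Jepson, A. Farahmand. Efficient and accurate optimal transport with mirror descent and conjugate gradients. *TMLR*, 2025.

[7] J. Altschuler, F. Bach, A. Rudi, J. Weed. Approximating the quadratic transportation metric in near-linear time. arXiv:1810.10046, 2018.

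[8] J. Solomon et al. Convolutional Wasserstein distances. *ACM Trans. Graph.*, 2015.

[9] B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 2019.

[10] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

[11] G. Huguet et al. Geodesic Sinkhorn for fast and accurate optimal transport on manifolds. arXiv:2211.00805, 2022.

[12] D. J. Newman, T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.

[13] S. Sachdeva, N. K. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.

[14] A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

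[16] E. Price, D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

[17] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[18] W. Stromquist, D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.*, 1985.

[19] P. Erdős, A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

## 6. Additional Literature Review

When the entries of $C$ can be read, POT is solvable in $\tilde O(n^2/\varepsilon)$ operations [2], and log-domain stabilization avoids underflow [9]. We do not improve on that setting. The closest guarantee for kernels with additive error is [7], which treats balanced transport and keeps the error below the smallest kernel entry.

Richardson extrapolation [10] combines transport values at two temperatures under regularity assumptions. We combine kernels inside the iteration and need no regularity. Chebyshev polynomials appear in [11] as functions of a graph Laplacian, whereas ours act entrywise on the scaled kernel.

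Several tools are borrowed:

- The approximation of $x^N$ is due to Newman and Rivlin [12]. We use a lazy version of its random-walk proof [13].
- The moment sketch follows Andoni [14].
- The descent argument is the usual comparison with a Frank–Wolfe step, and the rounding follows [2, 5].
- Lemma 2 adapts the $\ell_\infty$ communication bound of [15], which was applied to sparse recovery in [16].
- Comparing exponential sums by counting zeros is classical [17].

The step specific to our problem is to build one hard instance that works at many temperatures simultaneously.

## 7. Appendix

### 7.1 Proof of Lemma 1

**Rounding.** For $X\ge0$ of mass $1$, put
$$J(X)=\langle C,X\rangle+\|(X\mathbf 1-r)_+\|_1+\|(X^\top\mathbf 1-c)_+\|_1 .$$
Scale down the overfull rows and then the overfull columns. This removes mass $\nu\le J(X)-\langle C,X\rangle$. The unused capacities $r',c'$ each have mass at least $\nu$. If $\nu>0$, add $\nu r'c'^\top/(\|r'\|_1\|c'\|_1)$. The result lies in $\mathcal U$ and costs at most $J(X)$. In particular, $\mathrm{POT}\le J(X)$.

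**Admissibility.** Line 5 keeps $u,v$ in $[-R,0]^n$. A pass has total error at most $2\zeta$, so line 2 increases $w$ only when $\|B\|_1<1/e$ and ends with $\|B\|_1\ge1/5$. Line 6 multiplies each entry by a factor in $[e^{-2},1]$.

Thus $\|B\|_1\le1$ always, which forces $w\le3R$. Since $\|B\|_1\le n^2e^w$, we also have $w\ge-2\log n-4\ge-2R$. Line 2 makes at most $R$ increments the first time and at most three each later time.

**Descent.** Let $X=B/\|B\|_1$, with marginals $r^X,c^X$, and write $G=G(r^X,c^X)$. For nonzero nonnegative vectors,
$$\Big\|\frac{\hat x}{\|\hat x\|_1}-\frac{x}{\|x\|_1}\Big\|_1\le\frac{2\|\hat x-x\|_1}{\|x\|_1}. \tag{2}$$
Hence $\|\hat r-r^X\|_1,\|\hat c-c^X\|_1\le20\zeta$ and $|G(\hat r,\hat c)-G|\le40\zeta R\le1$. So $G\le3$ on exit, and $G\ge1$ whenever line 5 runs.

Consider the convex function
$$f(u,v)=\log Z-\langle u,r\rangle-\langle v,c\rangle,\qquad Z=\sum_{i,j}e^{u_i+v_j-RC_{ij}},$$
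whose gradient is $(r^X-r,\ c^X-c)$. Set $\bar u_i=-R$ if $r^X_i>r_i$ and $\bar u_i=0$ otherwise, and define $\bar v$ likewise. Then $G=G_u+G_v$, where $G_u=\langle r^X-r,u-\bar u\rangle$ and $G_v=\langle c^X-c,v-\bar v\rangle$. The point $(\bar u,\bar v)$ minimizes the linearization of $f$ over $[-R,0]^{2n}$. If $f_*$ is the minimum of $f$ on this box, it follows that $f-f_*\le G$.

Let $\psi_a(d)=\sum_ia_i(e^{d_i}-1)-\langle r,d\rangle$. Then $f(u+d,v)-f(u,v)\le\psi_{r^X}(d)$, and $|\psi_{r^X}-\psi_{\hat r}|\le40\zeta$ on $[-1,1]^n$. Compare the minimizer in line 5 with the allowed step $\theta(\bar u-u)$, where $\theta=1/(8R^2)$. Using $e^x\le1+x+x^2$ on $[-1,1]$,
$$f(u+d,v)-f(u,v)\le-\theta G_u+\theta^2R^2+80\zeta\le-\theta G_u+\theta/4 .$$
The same holds for $v$. By convexity, line 6 decreases $f$ by at least
$$\theta G/2-\theta/4\ge\tfrac{\theta}{4}\max\{1,f-f_*\}.$$
Initially $f-f_*\le G\le2R$, so there are $O(R^2\log R)$ iterations.

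**Certificate.** On exit, (1) and $\|B\|_1\ge1/5$ give
$$X_{ij}\le r^X_i\le\frac{(1+10\zeta)\hat r_i+5\zeta n^{-2}}{1-\zeta}\le2\max\{\hat r_i,\mu\}.$$
Therefore
$$R(C_{ij}+\alpha_i+\alpha'_j)=-\log Z-\log X_{ij}+\log\max\{1,\hat r_i/\mu\}\ge-\log Z-\log(2\mu).$$
Also $\sum_ir_i\log\max\{1,\hat r_i/\mu\}\le1$: the sum vanishes if $\mu=1$, and otherwise every $r_i\le\mu$. Hence $RD(\alpha,\alpha')\ge-f-\log(2\mu)-1$.

Expanding $H(X)$ gives the identity $f=H(X)+G-RJ(X)$. With $H(X)\le2\log n$ and $G\le3$, we obtain
$$R\big(J(X)-D(\alpha,\alpha')\big)\le\log(n^2\mu)+5=\varepsilon R-1. \tag{3}$$
Since $D\le\mathrm{POT}\le J(X)$, the pair is an $\varepsilon$-certificate.

**Plan.** Couple each sample with an exact sample from $X$, drawn down the same tree of subsets. If both estimates at a node vanish, the algorithm chooses arbitrarily. By (1) and (2), the probability of first disagreeing at a given level is at most $\zeta(\|B\|_1+1)/\|B\|_1\le6\zeta$, because a level has at most $n^2$ nodes. There are at most $2+\log_2n\le2R$ levels.

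Let $Y$ and $Y'$ be the empirical distributions of the actual and exact samples. Then $\mathbb E\|Y-Y'\|_1\le24\zeta R$. Variance bounds and Cauchy–Schwarz give $\mathbb E|J(Y')-J(X)|\le3\sqrt{n/Q}$. As $J$ is $3$-Lipschitz in $\ell_1$,
$$\mathbb E|J(Y)-J(X)|\le72\zeta R+3\sqrt{n/Q}\le\frac1{10R}.$$
Markov's inequality and (3) give $J(Y)\le\mathrm{POT}+\varepsilon$ with probability at least $0.9$. Rounding completes the proof. ∎

### 7.2 Proof of Theorem 1

Put $\ell=\log(4n^3/\zeta)=O(\log n)$ and
$$k=\Big\lceil\min\{3\ell(R\gamma+1),\ 2\ell+\sqrt{15\ell R}\}\Big\rceil=O(k_*),\qquad N=\lceil kR\gamma\rceil,\qquad x_0=e^{-5R/N}.$$
In an admissible state, $x_{ij}:=B_{ij}^{1/N}$ lies in $[x_0,1]$.

**Approximation.** Let $W$ be a sum of $N$ independent steps, each equal to $0$ with probability $x_0$ and to $\pm1$ with probability $(1-x_0)/2$ each. For $x\in[x_0,1]$, write $y=(x-x_0)/(1-x_0)=\cos\omega$. With $T_j$ the Chebyshev polynomials,
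$$x^N=(x_0+(1-x_0)\cos\omega)^N=\mathbb E\cos(W\omega)=\mathbb E\,T_{|W|}(y).$$
Define $P(x)=\mathbb E[T_{|W|}(y)\mathbf 1_{|W|\le k}]=\sum_{l=0}^k\pi_lx^l$.

The variance $\sigma^2=N(1-x_0)$ of $W$ is at most $\min\{k(R\gamma+1),5R\}$. Our choice of $k$ therefore gives $k\ge2\ell$ and $k^2\ge3\ell\sigma^2$. By Bernstein's inequality,
$$|P(x)-x^N|\le2\exp\Big(-\frac{k^2}{2\sigma^2+2k/3}\Big)\le2e^{-\ell}=\frac{\zeta}{2n^3}.$$

**Measurements.** Let $\mathrm{SUM}(S)$ be the positive part of the measured value of $\sum_SP(x_{ij})$. For $1\le l\le k$,
$$x_{ij}^l=e^{l(u_i+w)/N}\,(K_{N/(lR)})_{ij}\,e^{lv_j/N},\qquad N/(lR)\ge\gamma .$$
So a call costs $k$ measurements and a pass costs $k$ kernel products.

**Precision.** The weights $e^{l(u_i+v_j+w)/N}$ are at most $e^{3/\gamma}$. By the three-term recurrence, the coefficients of $T_j$ have absolute sum at most $(1+\sqrt2)^j$. Hence
$$\sum_l|\pi_l|\le\Big(\frac5{1-x_0}\Big)^k\le\Big(5+\frac NR\Big)^k\le(6+k\gamma)^k.$$
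Measurement errors thus contribute at most $2^{-b}ne^{3/\gamma}(6+k\gamma)^k$. This is at most $\zeta/(2n^2)$ for the stated $b$. So (1) holds and Lemma 1 applies. For $\gamma=\sqrt\varepsilon/\log n$, we have $k\gamma=O(1)$, which gives the last claim. ∎

### 7.3 Proof of Theorem 2

Let $a=R\gamma$, so that $2\le a=O(\log n)$. For $S$ in row $i$, put $y_j=e^{(u_i+v_j+w)/a}(K_\gamma)_{ij}$ and $F=\sum_Sy_j^a=B(S)\le1$. Columns are symmetric. Let $\delta$ be a small constant times $\zeta/a$.

**One trial.** Draw independent standard exponentials $E_j$ and set $z_j=y_jE_j^{-1/a}$. Then $\max_jz_j=(F/E)^{1/a}$ for a standard exponential $E$. Draw independent uniform sign vectors $g^1,\dots,g^q$, measure each $\langle g^l,z\rangle$, and report $\max_j\hat z_j$, where
$$\hat z_j=\frac1q\sum_{l}g^l_j\langle g^l,z\rangle .$$

We have $\mathbb E[E_j^{-2/a}\mathbf 1_{E_j\ge\delta/n}]\le1+\log(n/\delta)$, and Hölder's inequality gives $\|y\|_2^2\le n^{1-2/a}F^{2/a}$. So, except with probability $2\delta$,
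$$\min_jE_j\ge\delta/n\qquad\text{and}\qquad\|z\|_2^2\le\delta^{-1}\big(1+\log(n/\delta)\big)\,n^{1-2/a}F^{2/a}.$$
For exact measurements, Hoeffding's inequality gives $\|\hat z-z\|_\infty\le\|z\|_2\sqrt{2\log(2n/\delta)/q}$ except with probability $\delta$. This is at most $\delta F^{1/a}$ for a suitable $q=\tilde O(n^{1-2/a}\delta^{-3})$. Measurement errors add at most $2^{-b}e^{3R}n^2/\delta$, which is at most $\delta/n^2$ for a suitable $b=O(R)$.

**Median.** Each of the events $E<\log2-16\delta$ and $E>\log2+16\delta$ has probability at most $1/2-4\delta$. Adding the failure probability $3\delta$ leaves at most $1/2-\delta$. The median $M$ of $O(\delta^{-2}\log n)$ trials therefore satisfies
$$M=(1+O(\delta))\,(F/\log2)^{1/a}+O(\delta/n^2),$$
except with any prescribed inverse-polynomial probability. Then $(\log2)M_+^a=F+O(a\delta)(F+n^{-2})$, which gives (1).

A union bound over the polynomially many calls lets us apply Lemma 1. All rows can share the same random vectors, so a pass costs $n^{1-2/a}\,\mathrm{poly}(R)$ kernel products. A single call costs that many measurements.

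Finally, $\varepsilon R\le\log(n/s)+6$ and $2\varepsilon/\gamma\le\log n$ give
$$\frac{2\log n}{a}\ge\frac{2\varepsilon}{\gamma}-6-\log\frac1s .$$
Thus $n^{-2/a}=O(e^{-2\varepsilon/\gamma})$. ∎

### 7.4 An information bound

In the remaining sections, $r=c=\mathbf 1/n$ and $s$ is fixed. Fix an integer $\lambda\ge1$, and put
$$\Delta=(1+1/\lambda)\varepsilon\le\tfrac14,\qquad\mathcal I=[\tfrac12+\Delta,\,1].$$
A *ladder* of length $L\ge1$ for a set $\Lambda$ of inverse temperatures consists of points $\tau_0,\tau_1,\tau_1',\dots,\tau_L,\tau_L'\in\mathcal I$ such that
$$\Big|e^{-\beta/2}-e^{-\beta\tau_0}-\sum_{l=1}^L\big(e^{-\beta\tau'_l}-e^{-\beta\tau_l}\big)\Big|\le2^{-b-1}\qquad\text{for all }\beta\in\Lambda. \tag{4}$$

**Lemma 2.** *Suppose $\varepsilon\ge n^{-1/4}$, $n$ is large, and $\Lambda$ has a ladder of length $L\le n^2$. Any algorithm as in Theorem 3 whose inverse temperatures lie in $\Lambda$ has*
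$$m=\Omega_{s,\lambda}\Big(\frac{\varepsilon n^2}{L^2(b+\log n)\log n}\Big).$$

*Proof.* **The instance.** Let $\Phi(t)=(e^{-\beta t})_{\beta\in\Lambda}$. Build pairs $(x_j,y_j)$ for $0\le j\le2L$, starting from $(0,\Phi(\tau_0))$. Step $2l-1$ changes only $y$, so that $x+y=\Phi(\tau_l)$. Step $2l$ changes only $x$, so that $x+y=\Phi(\tau_l')$. All coordinates have size at most $L+1$. By (4), $x_{2L}+y_0$ is within $2^{-b-1}$ of $\Phi(1/2)$ in every coordinate.

For each matrix entry $e$, draw independently a Bernoulli variable $Z_e$ of mean $\rho\le1/2$, a uniform index $j_e\in\{1,\dots,2L\}$ and a fair bit $\xi_e$.

- If $Z_e=1$, the entry is *planted*. It has cost $1/2$, Alice holds $x_{2L}$, and Bob holds $y_0$.
- If $Z_e=0$, they hold $x_j$ and $y_j$ with $j=j_e-\xi_e$. The cost is the corresponding point of $\mathcal I$.

The players simulate the algorithm with public coins. For a measurement $A$, each announces the linear form evaluated on their own share, rounded to a multiple of $2^{-b-1}\|A\|_1$. The sum is a valid answer. The transcript $\Pi$ has $T=O(m(b+\log n))$ bits. Fix the coins so that the success probability over the instance is at least $2/3$.

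**Planted entries are hard to recognize.** Let $V=(Z_e,j_e)_e$, and let $g_e\in[0,1]$ be any function of $\Pi$ and $V_{-e}$. We claim that, for $z\in\{0,1\}$,
$$\sum_e\mathbb E[g_e\mid Z_e=z]\le2\sum_e\mathbb E[g_e\mid Z_e=1-z]+200L^2T. \tag{5}$$

Fix $e$ and $V_{-e}$, and let $P_{x,y}$ be the law of $\Pi$ when entry $e$ holds $(x,y)$. Every other bit affects at most one player, so the players' remaining inputs are independent. The inputs producing a given transcript form a product set. Hence $\sqrt{P_{x,y}(\pi)}=A_x(\pi)A'_y(\pi)$ for nonnegative functions $A,A'$.

Write $h^2(P,P')=1-\sum\sqrt{PP'}$ for the squared Hellinger distance. The arithmetic–geometric mean inequality gives
$$h^2(P_{x,y},P_{x',y})+h^2(P_{x,y'},P_{x',y'})\le2h^2(P_{x,y},P_{x',y'}).$$
Put $P_j=P_{x_j,y_j}$, $P_*=P_{x_{2L},y_0}$ and $\iota_e=\frac1{2L}\sum_{j=1}^{2L}h^2(P_{j-1},P_j)$. The triangle and Cauchy–Schwarz inequalities give $h(P_0,P_j)\le2L\sqrt{\iota_e}$. Therefore, for every $j$,
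$$h(P_*,P_j)\le\sqrt2\,h(P_0,P_{2L})+h(P_0,P_j)\le5L\sqrt{\iota_e}.$$
Pointwise, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$. So the mean of $g_e$ under either of $P_*,P_j$ is at most twice its mean under the other, plus $100L^2\iota_e$.

If a fair bit selects between laws $P$ and $P'$, its mutual information with the sample is at least $h^2(P,P')$ bits [15]. Since the $\xi_e$ are independent given $V$,
$$(1-\rho)\sum_e\mathbb E\,\iota_e\le\sum_eI(\xi_e;\Pi\mid V)\le I(\xi;\Pi\mid V)\le T .$$
Averaging over $j$ and $V_{-e}$ and summing over $e$ proves (5).

**Plans.** Take $\rho=3\log n/n$. At this density the planted entries contain a perfect matching with probability $1-o(1)$ [19], and then $\mathrm{POT}=s/2$. An $\varepsilon$-plan must then put mass at least $s(1-\varepsilon/\Delta)=s/(\lambda+1)$ on planted entries.

We may assume that the output $X$ is always feasible. Apply (5) to $g_e=nX_e$, using $\mathbb E[X_e\mid Z_e=0]\le2\mathbb EX_e$:
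$$\frac{s}{2(\lambda+1)}\le\mathbb E\sum_eZ_eX_e\le\rho\Big(4s+\frac{200L^2T}{n}\Big).$$
Thus $T=\Omega(n^2/(L^2\log n))$.

**Certificates.** Subtracting its minimum from each of $\alpha,\alpha'$ and then truncating at $1$ does not decrease $D$. So assume their entries lie in $[0,1]$. Let $\bar\alpha\le2$ be the average of $\alpha_i+\alpha'_j$, and put
$$U=\{(i,j):\alpha_i+\alpha_j'<\bar\alpha+\varepsilon/(2\lambda)\}.$$
Markov's inequality gives $|U|\ge\varepsilon n^2/(6\lambda)$.

Take $\rho=n^{-3/2}$. With probability $1-o(1)$, at most $2\sqrt n$ entries are planted, so $\mathrm{POT}\ge s(1/2+\Delta)-2\Delta/\sqrt n$. An $\varepsilon$-certificate then satisfies, at every planted entry,
$$\alpha_i+\alpha'_j\ge\frac{\bar\alpha}s+\Delta-\varepsilon-\frac{2\Delta}{s\sqrt n}\ge\bar\alpha+\frac{\varepsilon}{2\lambda}.$$
So with probability at least $1/2$, the set $U$ contains no planted entry.

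Let $g_e$ indicate that $e\in U$ and that no planted entry other than $e$ lies in $U$. Then $\sum_eZ_eg_e\le1$ always, and (5) gives
$$\frac{\varepsilon n^2}{12\lambda}\le\sum_e\mathbb E[g_e\mid Z_e=0]\le\frac2\rho+200L^2T .$$
Thus $T=\Omega(\varepsilon n^2/L^2)$. ∎

### 7.5 Construction of ladders

We use the theorem of Stromquist and Woodall [18]: for $k$ nonatomic probability measures on an interval and $\vartheta\in[0,1]$, some union of at most $k$ subintervals has measure $\vartheta$ under all of them.

Let $\varphi_1,\dots,\varphi_k$ be continuous and strictly monotone on $[1/2,1]$. Suppose there are nodes $t_0<\dots<t_k$ in $\mathcal I$ with
$$P(\tfrac12)=\sum_{l=0}^ka_lP(t_l)\quad\text{for all }P\in\mathrm{span}\{1,\varphi_1,\dots,\varphi_k\},\qquad\sum_l|a_l|\le M. \tag{6}$$
Then $P(1/2)-P(t_0)=\sum_{l\ge1}a_l(P(t_l)-P(t_0))$.

The integer part of $|a_l|$ contributes that many differences of values of $P$. For the fractional part, apply [18] on $[t_0,t_l]$ to the measures $d\varphi_i/(\varphi_i(t_l)-\varphi_i(t_0))$. This gives at most $k$ more differences. Negative signs are absorbed by swapping endpoints. Hence there are points of $\mathcal I$, independent of $P$, such that
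$$P(\tfrac12)=P(\tau_0)+\sum_{l=1}^L\big(P(\tau'_l)-P(\tau_l)\big),\qquad L\le M+k^2. \tag{7}$$

**Lemma 3.** *Every set $\Lambda\subset(0,\beta]$ of size $k$ has a ladder of length at most $M+k^2$, where*
$$\log M=(1+1/\lambda)\beta\Delta+6\sqrt{\lambda k\beta\Delta}+32\lambda k\sqrt\Delta .$$

*Proof.* By (7), it suffices to prove (6) for the exponentials with exponents in $\Lambda$. A nonzero real exponential sum with $j$ terms has at most $j-1$ real zeros, counted with multiplicity.

Put $\eta=\beta/(\lambda(k+1))$, and consider the exponents $\beta+\eta,\dots,\beta+(k+1)\eta$. By Chebyshev's alternation theorem, their exponentials span a function $Q$ with $\max_{\mathcal I}|Q|=1$ and $Q(t_l)=(-1)^l$ at some nodes $t_0<\dots<t_k$ in $\mathcal I$.

**Comparison.** For any set $\Gamma$ of $k+1$ exponents, let $P_\Gamma\in\mathrm{span}\{e^{-gt}:g\in\Gamma\}$ take the values $(-1)^l$ at these nodes. It has $k$ zeros between the nodes. So all its coefficients are nonzero and it is positive on $(-\infty,t_0]$. In particular, the coefficient of its largest exponent is positive.

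Form $\Gamma'$ by deleting the smallest exponent and adding a new largest one. The difference $P_{\Gamma'}-P_\Gamma$ has at most $k+2$ terms and vanishes at the $k+1$ nodes, hence nowhere else. It is positive near $-\infty$, and therefore at $1/2$. After $k+1$ such replacements,
$$P_{\Lambda\cup\{0\}}(\tfrac12)\le Q(\tfrac12).$$

The $l$th Lagrange basis function for $\Lambda\cup\{0\}$ has simple zeros at the other $k$ nodes and no further zeros. Its value $a_l$ at $1/2$ thus has sign $(-1)^l$. Hence $\sum_l|a_l|=P_{\Lambda\cup\{0\}}(1/2)\le Q(1/2)$.

**Growth.** The function $Q$ is a polynomial of degree $d=(\lambda+1)(k+1)\le4\lambda k$ in $x=e^{-\eta(t-1/2-\Delta)}$. It is bounded by $1$ for $x\in[e^{-\eta/4},1]$. The extremal growth property of $T_d$ gives
$$Q(\tfrac12)\le T_d(1+2y)\le\big(\sqrt y+\sqrt{1+y}\big)^{2d},\qquad y=\frac{e^{\eta\Delta}-1}{1-e^{-\eta/4}}.$$
From $(1-e^{-\eta/4})^{-1}\le1+4/\eta$, we get $y\le e^{\eta\Delta}(\eta\Delta+4\Delta)$ and $1+y\le e^{\eta\Delta}(1+4\Delta)$. Therefore
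$$\log Q(\tfrac12)\le d\eta\Delta+2d\sqrt{\eta\Delta}+8d\sqrt\Delta .$$
Substituting $d\eta=(1+1/\lambda)\beta\le2\beta$ and $d\le4\lambda k$ finishes the proof. ∎

### 7.6 Proof of Theorem 3

Take $c_0\le\kappa/5$. By Lemma 2, a ladder of length at most $2\Xi\, n^{\kappa/4}$, with $1\le\Xi\le n$, gives $m\ge n^{2-\kappa}\Xi^{-2}$ for large $n$. We construct one in each case.

**(a)** Let $\beta=1/\gamma$ and $\lambda=\lceil24/\kappa\rceil$, and let $k$ be the number of temperatures. The hypotheses give
$$\beta\varepsilon\le\log n,\qquad k\beta\varepsilon\le c_0\log^2n,\qquad k\sqrt\varepsilon\le c_0\log n.$$
So in Lemma 3, for small $c_0$,
$$\log M\le\beta\varepsilon+\Big(\frac3\lambda+6\sqrt{2\lambda c_0}+46\lambda c_0\Big)\log n\le\frac\varepsilon\gamma+\frac\kappa4\log n .$$
Also $k^2\le n^{c_0}\log^2n\le n^{\kappa/4}$. We may therefore take $\Xi=e^{\varepsilon/\gamma}$.

**(b)** Let $\lambda=1$, $k=\lceil b+2+\log n\rceil$ and $\varphi_i(t)=t^i$. Interpolation at the Chebyshev extrema of $\mathcal I$ gives (6) with
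$$M=T_k(1+2\Delta/|\mathcal I|)\le e^{4k\sqrt{2\varepsilon}}\le n^{\kappa/4}$$
for small $c_0$. So (7) holds for all polynomials of degree at most $k$, with $L\le2n^{\kappa/4}\le n$.

For every $\beta>0$, the $j$th Taylor coefficient of $e^{-\beta t}$ at $t=3/4$ has size $\beta^je^{-3\beta/4}/j!\le(4/3)^j$. The degree-$k$ Taylor polynomial thus has error at most $3^{-k}/2$ on $[1/2,1]$. The left side of (4) is consequently at most $(L+1)3^{-k}\le2^{-b-1}$. This is a ladder for $\Lambda=(0,\infty)$, and we take $\Xi=1$.

**(c)** Let $\lambda=1$, and let $\beta$ be the inverse temperature. If $e^{-\beta/2}\le2^{-b-1}$, any $\tau_0$ and $\tau_1=\tau_1'$ form a ladder of length $1$. Otherwise $\beta\le2(b+1)$, so $\beta\Delta\le4c_0\log n+1$. Lemma 3 with $k=1$ then gives $L\le2n^{\kappa/4}$ for small $c_0$. In both cases we take $\Xi=1$. ∎
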